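\documentclass[a4paper,10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbf C}
\newcommand{\nn}[2]{\|#1\|^{*}_{#2}}

\title{Stability of the Erlang--Sevastyanov formula and its validity for non-Poisson input in nearly critical systems with infinite-variance service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Erlang--Sevastyanov formula gives the stationary law of an infinite-server queue whose input intensity depends only on the number of customers. No such formula is known when the intensity depends on the full state. We study this case for i.i.d.\ service times with finite mean.

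First, let the intensity be close in mean square to a function of the number of customers that is bounded and separated from zero. We prove that the law of the initially empty system becomes close to the Erlang--Sevastyanov law in relative entropy. The constant in this estimate does not depend on the service distribution.

Second, we consider large nearly critical systems with monotone rates and a confining limit potential $V$. The number of customers is near $N$ and fluctuates on a scale much larger than $\sqrt N$ and polynomially smaller than $N$. If the service time $S$ has infinite variance, the Erlang--Sevastyanov formula for this number is asymptotically exact for \emph{every} input with intensity $O(N)$, fluctuations of Poisson order and negligible bias. No regularity of the tail of $S$ is needed. For input of renewal type with hazard rate bounded above and below, we find the limit law for every service distribution of mean one. Its density is proportional to $e^{-V/\Theta}$, where $\Theta=1+(\sigma^2-1)/\EE S^2$ and $\sigma^2$ is the normalized interarrival variance. So the assumption of infinite variance cannot be dropped.

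\medskip
\noindent{\bf keywords} {\it Erlang--Sevastyanov system, insensitivity, stationary distribution, relative entropy, heavy tails, coupling.}
\end{abstract}

\section{Introduction}

Consider a queueing system with infinitely many servers whose input intensity depends on the full state of the system. Such \emph{extended} Erlang--Sevastyanov systems are ergodic under mild conditions, and polynomial rates of convergence are known for them, see \cite{Ver2,Zv18,Zv20}. But the limit distribution is unknown. The paper \cite{Zv20}, which is our starting point, meets this obstacle when it estimates the constant in the rate.

Our aim is to find out when the classical formula still describes the limit. The main conclusion is that, near criticality, heavy tails help. Service times of infinite variance make the distribution of the number of customers asymptotically insensitive to the \emph{input flow}.

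\subsection{Full state of the system}

Customers arrive at times $T_i>0$ and require service times $S_i>0$. The system is empty at time $0$. Let $G$ be the service distribution, and choose the unit of time so that $\EE S=1$. Put
\[
\bar G=1-G,\qquad F(a)=\int_0^a\bar G(z)\ud z,\qquad \bar F=1-F .
\]
Atoms and singular components of $G$ are allowed.

We assume that, in some filtration, the marked point process $(T_i,S_i)$ has compensator $\alpha_t\ud t\,G(\mathrm dy)$. Thus the service times are i.i.d., while the input intensity $\alpha_t$ may depend on the whole past. In contrast to \cite{Zv20}, the service of a customer does not depend on the other customers.

Let $A_t$ be the number of arrivals up to time $t$, and $n_t$ the number of customers present. The full state is the list of their ages and total service times:
\[
X_t=\{(t-T_i,S_i):\ T_i\le t<T_i+S_i\}.
\]
Its law is denoted by $\mathcal P_t$.

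\subsection{The standard system}

Call the system \emph{standard} if $\alpha_t=\lambda_{n_{t-}}$ for a bounded positive sequence $(\lambda_n)$. Put
\begin{equation}\label{ES}
w_n=\lambda_0\cdots\lambda_{n-1},\qquad W(u)=\sum_{n\ge0}\frac{w_nu^n}{n!},\qquad \pi_n=\frac{w_n}{n!\,W(1)} .
\end{equation}
The \emph{Erlang--Sevastyanov law} $\Pi$ is defined as follows. The number of customers has law $\pi$. Given this number, the pairs (age, service time) are i.i.d.\ with law
\[
\mathfrak m(\mathrm da,\mathrm dy)=\1\{0\le a<y\}\ud a\,G(\mathrm dy).
\]
This is the stationary law of the standard system, see \cite{Sev,Zach}.

\subsection{Known results and the method}

Polynomial rates for the standard system were obtained in \cite{Ver1}. The bounds of \cite{Zv18,Zv20} for extended systems use visits to the empty state, so their constants are exponential in the load. None of these papers identifies the limit law of an extended system.

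In general \eqref{ES} fails for non-Poisson input, even at large load. In the system $GI|G|\infty$ the ratio of the variance to the mean tends to $1+(\sigma^2-1)\int\bar G^2$, where $\sigma^2$ is the squared coefficient of variation of the interarrival time, see \cite{Bor}. Here the input matters for every $G$. The nearest analogues of our Theorem \ref{t3} concern single-server queues in heavy traffic. The constant $\Theta$ is known for processor sharing with finite variance, see \cite{Gri,Gro}. For stationary limits of a queue with state-dependent renewal clocks, see \cite{KMS}. To our knowledge, the three theorems below are new.

Our main tool is a renewal inequality for relative entropy (Section 2). It rests on one observation. The customers older than $a$ at time $t$ are exactly the customers whose residual service time at time $t-a$ exceeded $a$. The resulting constant has a form familiar from field dynamics, localization schemes and the Polchinski flow for reversible Markov processes, see \cite{CFYZ,CE,BBD}. We also use Stein's equation for birth and death processes \cite{BX}, a resolvent representation as for nearly unstable Hawkes processes \cite{JR}, and the idea of coupling with a small control \cite{HMS}.

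\section{Distance to the Erlang--Sevastyanov law}

\subsection{Theorem and corollary}

In this section $0<\lambda_*\le\lambda_n\le\Lambda<\infty$, and $H(\cdot\,|\,\cdot)$ is relative entropy. For $0<u\le1$ and $m\in\mathbb Z_+$ let $\pi_{u,m}$ be the law on $\mathbb Z_+$ with $\pi_{u,m}(j)\propto w_{m+j}u^j/j!$.

\begin{definition}
A bounded measurable function $\kappa\ge0$ on $(0,1]$ is \emph{admissible} if, for all $u$, $m$ and all laws $\nu$ on $\mathbb Z_+$,
\begin{equation}\label{adm}
\Big(\sum_j\big(\nu(j)-\pi_{u,m}(j)\big)\lambda_{m+j}\Big)^2\le 2\lambda_*\kappa(u)\,H(\nu\,|\,\pi_{u,m}).
\end{equation}
Then we put $\CC=\exp\int_0^1\kappa(u)\ud u$ and $\bar\kappa=\sup\kappa$.
\end{definition}

By Pinsker's inequality the constant $(\Lambda-\lambda_*)^2/(4\lambda_*)$ is always admissible. The definition does not involve $G$.

\begin{theorem}\label{t1}
Let $\kappa$ be admissible, and let $d(t)=\lambda_*^{-1}\EE(\alpha_t-\lambda_{n_t})^2$ be bounded. Then, for every $G$ of mean one,
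\begin{equation}\label{stab}
\limsup_{t\to\infty}H(\mathcal P_t\,|\,\Pi)\le 5\,\CC\,\limsup_{t\to\infty}d(t).
\end{equation}
If $\EE S^k<\infty$ for some $k>1$, then for all $t>0$
\begin{equation}\label{rate}
H(\mathcal P_t\,|\,\Pi)\le 5\,\CC\sup_{s\le t}d(s)+\frac{c_k\,\EE S^k\,\Lambda\,(1+\bar\kappa)\,\CC^{\max(1,k-1)}}{t^{k-1}},
\end{equation}
where $c_k$ depends only on $k$.
\end{theorem}

\begin{corollary}\label{c1}
Let $0<\eps<1$, $L\ge1$, $\theta\ge0$ and $R=\Lambda/\lambda_*$. Suppose that some sequence $\lambda'_n\in[\lambda_*,\Lambda]$ satisfies
\[
-L\le\lambda'_{n+1}-\lambda'_n\le1-\eps,\qquad |\lambda_n-\lambda'_n|\le\theta\sqrt{\eps\lambda_*}.
\]
Then Theorem \ref{t1} holds with
\[
\CC\le\Big[(e/\eps)^{R^2}e^{8R\theta+4\theta^2}\Big]^{L^2},\qquad \bar\kappa\le L^2(R+2\theta)^2/\eps .
\]
\end{corollary}

For fixed $\eps,L,R,\theta$, the constant in \eqref{stab} does not depend on the load, and the last term in \eqref{rate} is linear in it. Linear growth is unavoidable, because Lemma \ref{l1} below gives $H(\mathcal P_t|\Pi)\ge\lambda_*\bar F(t)$.

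\subsection{Entropy of the old customers}

Fix $t$. For $0\le a\le t$ let $X_t^a$ be the part of $X_t$ with ages at least $a$. Let $m_a$ be its size and $\mathcal G_a$ the $\sigma$-field it generates. Let $h_t(a)$ be the relative entropy of the law of $X^a_t$ with respect to the law of the same part under $\Pi$. Write $h(t)=h_t(0)=H(\mathcal P_t|\Pi)$. Put $\Psi(x,v)=x\log(x/v)-x+v$ and
\[
v_a=\frac{W^{(m_a+1)}(F(a))}{W^{(m_a)}(F(a))}=\sum_j\pi_{F(a),m_a}(j)\,\lambda_{m_a+j}\in[\lambda_*,\Lambda].
\]

\begin{lemma}\label{l1}
We have $\lambda_*\bar F(t)\le h_t(t)\le\Lambda\bar F(t)$ and
\[
h_t(a)=h_t(t)+\int_a^t\bar G(z)\,\EE\,\Psi\big(\EE[\alpha_{t-z}|\mathcal G_z],v_z\big)\ud z .
\]
\end{lemma}

\begin{proof}
Read a configuration from the oldest customer to the youngest, as a marked point process.

Under $\Pi$, the part with ages at least $a$ has Janossy densities $W^{(m)}(F(a))/W(1)$ with respect to $\mathfrak m^{\otimes m}$. Hence the compensator in the natural filtration is $v_a\,\mathfrak m(\mathrm da,\mathrm dy)$. The probability that no age exceeds $t$ is $W(F(t))/W(1)$.

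Under $\mathcal P_t$, no age exceeds $t$. Therefore $h_t(t)=\log\big(W(1)/W(F(t))\big)$, and the bounds follow from $\lambda_*\le W'/W\le\Lambda$.

The customers who stay until time $t$ arrive with compensator $\alpha_s\1\{y>t-s\}\ud s\,G(\mathrm dy)$. Project it on their natural filtration and put $a=t-s$. This gives $\EE[\alpha_{t-a}|\mathcal G_a]\,\mathfrak m(\mathrm da,\mathrm dy)$. The two compensators have the same mark distribution. So the claim is the usual formula for the expected log-likelihood ratio of two point processes, see \cite{Bre}.
\end{proof}

Since $\Psi(x,v)\le(x-v)^2/v$ and $d$ is bounded, $h$ is bounded.

\begin{lemma}\label{l2}
For $0<a\le t$,
\[
\EE\big(\EE[\lambda_{n_{t-a}}|\mathcal G_a]-v_a\big)^2\le2\lambda_*\,\kappa(F(a))\,\big(h(t-a)-h_t(a)\big).
\]
\end{lemma}

\begin{proof}
Call a customer of $X_{t-a}$ \emph{long} if its residual service time exceeds $a$. The map $(z,y)\mapsto(z+a,y)$ sends the long part of $X_{t-a}$ to $X_t^a$. It also sends the restriction of $\mathfrak m$ to $\{y-z>a\}$ to the restriction of $\mathfrak m$ to $\{z\ge a\}$. Consequently $h_t(a)$ is also the relative entropy of the long part of $X_{t-a}$ with respect to the long part under $\Pi$.

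By the chain rule, $h(t-a)-h_t(a)$ is the mean relative entropy of the conditional laws of the remaining customers. Under $\Pi$, given $m$ long customers, the number of the remaining ones has law $\pi_{F(a),m}$. Let $\nu$ be the conditional law of $n_{t-a}-m_a$ given $\mathcal G_a$. Then
\[
h(t-a)-h_t(a)\ge\EE\,H(\nu\,|\,\pi_{F(a),m_a}),
\]
and it remains to apply \eqref{adm}.
\end{proof}

\subsection{Renewal inequality}

\begin{proof}[Proof of Theorem \ref{t1}]
For $x\ge0$ and $x',v\ge\lambda_*$,
\[
\Psi(x,v)=\Psi(x',v)+(x-x')\log\frac{x'}v+\Psi(x,x')
\le\frac{(x'-v)^2}{2\lambda_*}+\frac{|x-x'||x'-v|}{\lambda_*}+\frac{(x-x')^2}{\lambda_*}.
\]
Take $x=\EE[\alpha_{t-a}|\mathcal G_a]$ and $x'=\EE[\lambda_{n_{t-a}}|\mathcal G_a]$. Abbreviate
\[
J=h(t-a)-h_t(a),\qquad \kappa=\kappa(F(a)),\qquad d=d(t-a),\qquad B=\int_0^{F(a)}\kappa(u)\ud u .
\]
Lemma \ref{l2} and the Cauchy--Schwarz inequality give
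\[
\EE\,\Psi(x,v_a)\le\kappa J+\sqrt{2\kappa Jd}+d\le\kappa(1+e^{-B})J+\tfrac32e^Bd .
\]
Put $Q(a)=\exp(-B-1+e^{-B})$. Then $Q(0)=1$, $Q\le e^{-B}$, $Q(\infty)\ge1/(e\CC)$ and $-Q'=\bar G\kappa(1+e^{-B})Q$. By Lemma \ref{l1}, for almost all $a$,
\[
-\frac{\mathrm d}{\mathrm da}\big(Q(a)h_t(a)\big)\le-Q'(a)\,h(t-a)+\tfrac32\bar G(a)\,d(t-a).
\]
Integration over $[0,t]$ yields
\begin{equation}\label{ren}
h(t)\le\Lambda Q(t)\bar F(t)+\tfrac32(\bar G*d)(t)+\int_0^th(t-a)\,(-Q'(a))\ud a .
\end{equation}

Consider the terminating renewal process whose intervals have tail $Q$. Its renewal measure $\mathcal U$ has total mass $1/Q(\infty)\le e\CC$. Iterating \eqref{ren}, we get
\[
h\le\Lambda\,\mathcal U*(Q\bar F)+\tfrac32\,\mathcal U*\bar G*d .
\]
The first term tends to zero, and $\frac32e<5$. This proves \eqref{stab} and gives the first term of \eqref{rate}.

Next, $\mathcal U*(Q\bar F)(t)$ is the mean value of $\bar F$ at the backward renewal time. This time is at least $t-\zeta$, where $\zeta$ is the last renewal epoch. Hence $\mathcal U*(Q\bar F)(t)\le\PP\{\zeta+S^*>t\}$, where $S^*$ is independent of $\zeta$ and has law $F$.

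Put $p=k-1$, $p'=\max(1,p)$ and $q=Q(\infty)$. Then $\EE(S^*)^p=\EE S^k/k$. If $q=1$, then $\zeta=0$. Otherwise $\zeta$ is a sum of $\nu$ independent terms with density at most $2\bar\kappa\bar G/(1-q)$, where $\PP\{\nu=j\}=q(1-q)^j$. So
\[
\EE(\zeta+S^*)^p\le\frac{\EE S^k}{k}\,\EE\Big[(\nu+1)^{p'-1}\Big(1+\frac{2\bar\kappa\nu}{1-q}\Big)\Big]\le\frac{\EE S^k}{k}(1+2\bar\kappa)\,\EE(\nu+2)^{p'} .
\]
The last expectation is $O(q^{-p'})$, with a constant depending only on $k$. Markov's inequality gives \eqref{rate}.
\end{proof}

\subsection{Estimation of the constant}

\begin{proof}[Proof of Corollary \ref{c1}]
Fix $u$ and $m$. Put $\varphi(j)=\lambda'_{m+j}$, $s=1-(1-\eps)u$ and
\[
\sigma_0=L\sqrt{R\Lambda/s},\qquad \sigma_1=L\theta\sqrt{\eps\lambda_*}/s .
\]
We first show that, for every law $\nu$,
\begin{equation}\label{tr}
|\nu(\varphi)-\pi_{u,m}(\varphi)|\le(\sigma_0+\sigma_1)\sqrt{2H(\nu|\pi_{u,m})}.
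\end{equation}
We may assume that $\varphi$ is not constant.

Consider the birth and death chain with birth rates $u\varphi(j)$ and death rates $j$. Copies started at $j+1$ and $j$ can be kept ordered. Their mean difference at time $t$ is then at most $e^{-st}$, because the increments of $\varphi$ are at most $1-\eps$. Hence the increments $\psi$ of the solution of the Poisson equation for $\varphi$ satisfy
\[
u\varphi(j)\psi(j)-j\psi(j-1)=\varphi(j)-\bar\varphi,\qquad|\psi|\le L/s,
\]
where $\bar\varphi$ is a constant.

Let $p_z\propto e^{z\varphi}\pi_{u,m}$. Then $(j+1)p_z(j+1)=u\lambda_{m+j}e^{z(\varphi(j+1)-\varphi(j))}p_z(j)$. Integrating the Poisson equation against $p_z$, we obtain
\[
p_z(\varphi)-\bar\varphi=u\sum_jp_z(j)\psi(j)\Big[(\lambda'_{m+j}-\lambda_{m+j})-\lambda_{m+j}\big(e^{z(\varphi(j+1)-\varphi(j))}-1\big)\Big].
\]
For $z\ge0$ put $\mu(z)=p_z(\varphi)-p_0(\varphi)$ and $\varrho(z)=\sqrt{2H(p_z|p_0)}$. Subtract the identity for $z=0$ and use Pinsker's inequality:
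\[
\mu(z)\le L\Lambda(e^{Lz}-1)/s+\sigma_1\varrho(z).
\]
If $Lz\le\log R$, then $e^{Lz}-1\le RLz$. Otherwise $\mu(z)\le\Lambda-\lambda_*\le\Lambda\log R\le\Lambda Lz$. In both cases $\mu\le\sigma_0^2z+\sigma_1\varrho$.

We also have $\varrho\varrho'=z\mu'$ and $\mu'>0$. At a point where $\mu>(\sigma_0+\sigma_1)\varrho$, we get $\sigma_0z>\varrho$, and therefore $\sigma_0\varrho'>\mu'$. So the function $\mu-(\sigma_0+\sigma_1)\varrho$ decreases wherever it is positive. It vanishes at $z=0$, so it is never positive.

If $\nu(\varphi)\ge p_z(\varphi)$, then $H(\nu|p_0)\ge H(p_z|p_0)$ by the variational formula for entropy. Since $p_z(\varphi)$ increases continuously to $\sup\varphi$, this proves \eqref{tr} when $\nu(\varphi)\ge p_0(\varphi)$. The other case is the same with $z\le0$.

By Pinsker's inequality, replacing $\varphi$ by $\lambda_{m+\cdot}$ in \eqref{tr} adds at most $\sigma_1$ to the constant. Hence
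\[
\kappa(u)=\frac{(\sigma_0+2\sigma_1)^2}{\lambda_*}=L^2\Big(\frac{R^2}{s}+\frac{4R\theta\sqrt\eps}{s^{3/2}}+\frac{4\theta^2\eps}{s^2}\Big)
\]
is admissible. Here $s\ge\eps$. The integrals of $s^{-1}$, $\sqrt\eps s^{-3/2}$ and $\eps s^{-2}$ over $u\in(0,1]$ are at most $1+\log(1/\eps)$, $2$ and $1$ respectively. The claim follows.
\end{proof}

\section{Nearly critical systems}

\subsection{Conditions}

Now consider a sequence of systems indexed by an integer $N\to\infty$, with a fixed service distribution $G$. Below $c\ge1$ and $\eta>0$ do not depend on $N$.

\begin{enumerate}
\item \emph{Scale.} We have $\eps=\eps_N\to0$ and $\eps\ge N^{-1+\eta}$. Put $b=\sqrt{N/\eps}$ and $x_t=(n_t-N)/b$.

\item \emph{Nominal rates.} The sequence $\lambda_n\in(0,cN]$ is nondecreasing, and
\[
\lambda_n=n-\eps b\,\beta_N\big((n-N)/b\big).
\]
At the lattice points where it is defined, $\beta_N$ satisfies
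\[
|x|/c-c\le\operatorname{sgn}(x)\,\beta_N(x),\qquad|\beta_N(x)|\le c(1+|x|)^c,
\]
and $\beta_N\to V'$ uniformly on bounded sets. Here $V\in C^2(\mathbb R)$, the function $V''$ grows at most polynomially, and $\liminf_{|x|\to\infty}V''(x)>0$.

\item \emph{Input flow.} The intensity $\alpha_t\le cN$ is a measurable function of $t$, of the pairs $(T_i,S_i)$ with $T_i<t$, and possibly of a random environment chosen in advance. Put
\[
\xi_t=\alpha_t-\lambda_{n_{t-}},\qquad I_l(z)=\int_l^{l+z}\xi_s\ud s .
\]
For every $p<\infty$, uniformly in $l\in\mathbb Z_+$ and $z\in[0,1]$,
\[
\|I_l(z)\|_p=O(\sqrt N),\qquad\big\|\EE[I_l(z)\,|\,\xi_s,\ s\le l]\big\|_p=o(\sqrt{\eps N}).
\]
\end{enumerate}

Condition 2 says that the nominal input rate nearly balances the departure rate in a window of width $b\gg\sqrt N$. The potential $V$ may have several wells.

Condition 3 allows $\alpha_t$ to differ from $\lambda_{n_t}$ by order $N$ at all times. Its last requirement is a weak form of Lorden's inequality \cite{Lor}, which bounds the bias of a renewal counting process by a constant.

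\subsection{Theorems}

For $\Theta>0$ let $\Phi_\Theta$ be the distribution with density proportional to $e^{-V(x)/\Theta}$.

\begin{theorem}\label{t2}
Let conditions 1--3 hold, and let $\EE S^2=\infty$. Then, with $\pi$ given by \eqref{ES},
\[
\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \sup_m\Big|\PP\{n_t\le m\}-\sum_{n\le m}\pi_n\Big|=0 .
\]
The law of $(n-N)/b$ under $\pi$ converges weakly to $\Phi_1$.
\end{theorem}

The next theorem concerns an intensity of the kind considered in \cite{Zv20}. It depends on the time $a_t^{(0)}$ elapsed since the last arrival, with $a_0^{(0)}=0$.

\begin{theorem}\label{t3}
Let conditions 1--2 hold, with $\lambda_n\ge N/c$ and $\lambda_{n+1}-\lambda_n\le c$. Let $q$ be the hazard rate of a random variable $\tau$ with mean $1$ and variance $\sigma^2$. Assume that $0<\inf q\le\sup q<\infty$, and let
\[
\alpha_t=\lambda_{n_{t-}}\,q\big(\lambda_{n_{t-}}a^{(0)}_{t-}\big).
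\]
Then $x_t$ has a limit law as $t\to\infty$. For every $G$ of mean one, this law converges weakly, as $N\to\infty$, to $\Phi_\Theta$, where
\[
\Theta=1+\frac{\sigma^2-1}{\EE S^2}\qquad(\Theta=1\ \text{ if }\ \EE S^2=\infty).
\]
In particular, for $\sigma^2\ne1$, formula \eqref{ES} is asymptotically exact if and only if $\EE S^2=\infty$.
\end{theorem}

\begin{example}
Let $\lambda_n=N+\frac N2\tanh\big(2(n-N)/N\big)$. The assumptions hold with $\eps=N^{-1/2}$ and $V(x)=x^4/3$. The stationary law of $(n-N)/N^{3/4}$ tends to the law with density proportional to $\exp(-x^4/(3\Theta))$. If $\EE S^2=\infty$, this limit does not depend on $q$.
\end{example}

\section{Comparison with an auxiliary system}

Theorem \ref{t1} cannot be applied directly. The function $d$ may be of order $N$, while we need $d=o(\eps)$. We shall construct an auxiliary system for which $d=o(\eps)$ at large times and whose number of customers stays within $o(b)$ of $n_t$.

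Constants $C$, $C_p$ do not depend on $N$, which is assumed large. For a process $U$ put
\[
\nn{U}{p}=\limsup_{t\to\infty}\|U_t\|_p .
\]
If $\|U_t\|_p$ is bounded in $t$ and $f$ is integrable, then $\nn{f*U}{p}\le\|f\|_{L^1}\nn{U}{p}$. The boundedness will be clear in each use. For instance, $n_t$ is stochastically dominated by a Poisson variable of mean $cN$.

\subsection{Facts from renewal theory}

Define a measure $\rho$ and two kernels, vanishing for $a<0$, by
\[
\rho=\sum_{j\ge0}(1-\eps)^jF^{*j},\qquad\phi(a,y)=\rho\big((a-y,a]\big),\qquad r(a)=\EE\,\phi(a,S)=(\rho*\bar G)(a).
\]
Both $\rho$ and $r$ have total mass $1/\eps$. Also $\rho(\mathrm da)=\delta_0(\mathrm da)+(1-\eps)r(a)\ud a$. Put
\[
\Gamma=\sup_z\sum_{l\in\mathbb Z}\rho([z+l,z+l+1])^2 .
\]
For a fixed $t$ let $J_l=[t-l-1,t-l]$. Let $r_l$ be the supremum of $r$ on $J_l$ plus its total variation on $J_l$. Let $o_l$ be the second moment of the total variation of $\phi(\cdot,S)$ on $J_l$.

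\begin{lemma}\label{l3}
\begin{itemize}
\item[\rm(a)] $\int\EE\,\phi(a,S)^2\ud a=1/\eps$.
\item[\rm(b)] $\sum o_l\le4\Gamma$, \ $\sum r_l^2\le C\Gamma$ \ and \ $\sum r_l\le C/\eps$.
\item[\rm(c)] $\eps\Gamma\le C$. If $\EE S^2=\infty$, then $\eps\Gamma\to0$.
\item[\rm(d)] $\sup_{0\le z\le1}\eps\int|r(a+z)-r(a)|\ud a\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The integral equals $\iint\bar F(|z-z'|)\rho(\mathrm dz)\rho(\mathrm dz')=2\int(\rho*\bar F)\ud\rho-1$. We have $(\rho*\bar F)(z)=1-\eps\int_0^zr$. So the value is $2\big(1+\frac{1-\eps}{2\eps}\big)-1=1/\eps$.

(b) The variation of $\phi(\cdot,y)$ on $J_l$ is at most $\rho(J_l)+\rho(J_l-y)$. The variation of $r$ is at most the mean of this bound. Finally, $\inf_{J_l}r\le\rho(J_l)/(1-\eps)$.

(c) The measure $\rho$ is dominated by the renewal measure $U_F$ of $F$, and $U_F([z,z+1])$ is bounded in $z$. Hence, for every $z_0$,
\[
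\eps\Gamma\le\eps\,C(z_0)+2\sup_{z\ge z_0}U_F([z,z+1]).
\]
The mean of $F$ is $\EE S^2/2$. If it is infinite, then $U_F([z,z+1])\to0$ by Blackwell's theorem, see \cite[Ch.~XI]{Fel}.

(d) The function $\eps r$ is the density of a sum of a geometric number, of mean $1/\eps$, of independent variables with law $F$. Since $\bar G\ge1/2$ near zero, $F$ has a uniform component. The number $j$ of uniform summands tends to infinity in probability. Their sum has a unimodal density with maximum $O(j^{-1/2})$. A shift by at most $1$ changes this density by $O(j^{-1/2})$ in $L^1$.
\end{proof}

Part (c) is the only source of the assumption $\EE S^2=\infty$ in Theorem \ref{t2}.

\subsection{Estimation of moments}

For any input intensity put
\[
Y_t=\sum_i\phi(t-T_i,S_i)-\int_0^tr(t-s)\alpha_s\ud s .
\]
The sum equals $\rho*n=n+(1-\eps)\,r*n$. Therefore
\begin{equation}\label{rep}
n=Y+r*\big(\alpha-(1-\eps)n\big).
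\end{equation}
For fixed $t$, the variable $Y_t$ is the terminal value of a martingale with jumps at most $1/\eps$. Rosenthal's inequality and Lemma \ref{l3}(a) give, for $p\ge2$,
\begin{equation}\label{ros}
\|Y_t\|_p\le C_p\Big(\eps^{-1/2}\sup_{s\le t}\|\alpha_s\|_p^{1/2}+\eps^{-1}\Big).
\end{equation}
Note that $1/\eps\le b\le N$.

Put $g_N(x)=x-\beta_N(x)$ and $g(x)=x-V'(x)$. For our system, \eqref{rep} becomes
\begin{equation}\label{xeq}
x=Z+\eps\,r*g_N(x),\qquad Z_t=\frac1b\Big(Y_t+(r*\xi)_t-\eps N\int_t^\infty r\Big).
\end{equation}

\begin{lemma}\label{l4}
Under conditions 1--3, for every $p\ge2$,
\[
\sup_t\|(r*\xi)_t\|_p\le b\big(C_p\sqrt{\eps\Gamma}+o(1)\big),\qquad\nn{x}{p}\le C_p .
\]
\end{lemma}

\begin{proof}
Write $(r*\xi)_t=\sum_l\Xi_l$, where $\Xi_l=\int_l^{l+1}r(t-s)\xi_s\ud s$. Integration by parts and condition 3 give
\[
\|\Xi_l\|_p\le C_p\sqrt N\,r_l,\qquad\big\|\EE[\Xi_l\,|\,\xi_s,\ s\le l]\big\|_p\le o(\sqrt{\eps N})\,r_l .
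\]
Apply Burkholder's inequality to the centred terms and the triangle inequality to the conditional means. With Lemma \ref{l3}(b) this proves the first bound. Together with \eqref{ros}, it gives $\nn Zp\le C_p$.

Let $D=x-Z$. Since $r=\bar G+(1-\eps)\bar G*r$, equation \eqref{xeq} gives
\[
D=\bar G*\big(D+\eps Z-\eps\beta_N(x)\big).
\]
We claim that, at every time,
\begin{equation}\label{contr}
|D+\eps Z-\eps\beta_N(x)|\le\Big(1-\frac{\eps}{2c}\Big)|D|+C\eps(1+|Z|)^c .
\end{equation}
If $|D|\le4c^2(1+|Z|)$, this follows from the growth bound on $\beta_N$. If $D>4c^2(1+|Z|)$, then $\frac34D\le x\le\frac54D$, so $\beta_N(x)\ge D/(2c)$. Monotonicity of $\lambda_n$ gives $\eps\beta_N(x)\le x+\eps\beta_N(0)\le\frac32D$. These two bounds imply \eqref{contr}. Negative $D$ is treated in the same way.

Since $\int\bar G=1$, we get $\nn Dp\le(1-\eps/(2c))\nn Dp+C_p\eps$. Thus $\nn Dp\le C_p$.
\end{proof}

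We shall repeatedly use the following consequence of uniform integrability. Suppose that $\nn Up$ and $\nn{U'}p$ are bounded in $N$ for every $p$. Then
\begin{equation}\label{ui}
\nn{U-U'}2\to0\quad\Longrightarrow\quad\nn{g_N(U)-g(U')}2\to0 .
\end{equation}

\subsection{Coupling}

In this subsection and the next one, $\EE S^2=\infty$. Put $M=\eps^{-\delta}$, where $\delta>0$ is a sufficiently small constant. Let $t'$ be the largest integer smaller than $t$. The auxiliary system starts empty and has intensity
\[
\tilde\alpha_t=(1-\eps)\tilde n_{t-}+\eps N+\eps b\gamma_t,\qquad\gamma_t=g_N(x_{t'})\,\1\{|x_{t'}|\le M\}.
\]
Its characteristics are marked by a tilde. By condition 1, $M\le N^\delta$ and $N/b\ge N^{\eta/2}$. So $b|\gamma_t|\le N$ for small $\delta$, and $\tilde\alpha_t\ge0$.

Construct the two input flows by thinning two independent Poisson measures. Take an independent array $(S_{l,i})$ of i.i.d.\ variables with law $G$. In \emph{each} system, the $i$-th customer arriving in $(l,l+1]$ receives the service time $S_{l,i}$. Denote the arrival times of these two customers by $T_{l,i}$ and $\tilde T_{l,i}$. Such a time equals $\infty$ if the customer does not exist.

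The first system has the required law. For the second, use at time $t$ the $\sigma$-field generated by the environment, the first Poisson measure, all $S_{l,i}$ with $l+1\le t$, and its own Poisson measure and service times up to $t$. In this filtration its compensator is $\tilde\alpha_t\ud t\,G(\mathrm dy)$. This is the reason for freezing $\gamma$ on unit intervals.

By \eqref{rep},
\begin{equation}\label{xteq}
\tilde x_t=\frac1b\Big(\tilde Y_t-\eps N\int_t^\infty r\Big)+\eps(r*\gamma)_t,\qquad\tilde n_t\le\tilde Y_t+2N .
\end{equation}
The quantity $\sup_{s\le t}\|\tilde n_s\|_p$ is finite, by comparison with a linear birth process. By \eqref{ros} and \eqref{xteq} it is then at most $C_pN$. Hence $\|\tilde Y_t\|_p\le C_pb$ and $\nn{\tilde x}p\le C_p$.

\begin{lemma}\label{l5}
As $N\to\infty$, we have $\nn{\gamma-g_N(x)}2\to0$ and $\nn{x-\tilde x}2\to0$.
\end{lemma}

\begin{proof}
The bound on the variation of $\phi$ gives
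\[
\EE(Y_t-Y_{t'})^2\le cN\int\EE\big(\phi(a+t-t',S)-\phi(a,S)\big)^2\ud a\le4cN\Gamma=o(b^2).
\]
By \eqref{xeq}, Lemma \ref{l4} and Lemma \ref{l3}(d), it follows that $\nn{x_t-x_{t'}}2\to0$. Since $M\to\infty$, \eqref{ui} gives the first assertion.

Subtracting \eqref{xteq} from \eqref{xeq}, we get
\[
x-\tilde x=b^{-1}(Y-\tilde Y+r*\xi)+\eps\,r*(g_N(x)-\gamma).
\]
So it remains to prove that $\nn{Y-\tilde Y}2=o(b)$.

Put $\phi_0=\phi-r$. Then
\begin{equation}\label{split}
Y_t=\sum_{l,i}\phi_0(t-T_{l,i},S_{l,i})+\int_0^tr(t-s)(\mathrm dA_s-\alpha_s\ud s),
\end{equation}
and similarly for $\tilde Y$. In both systems the second moment of the integral is at most $CN\int r^2\le CN\Gamma$. The difference of the sums is $\sum D_{l,i}$, where
\[
D_{l,i}=\phi_0(t-T_{l,i},S_{l,i})-\phi_0(t-\tilde T_{l,i},S_{l,i}).
\]

Order the pairs $(l,i)$ lexicographically. The times $T_{l,i}$, $\tilde T_{l,i}$ and all earlier terms are determined by the environment, the Poisson measures and the earlier service times. These are independent of $S_{l,i}$. Also $\EE\,\phi_0(a,S)=0$ for every $a$. So the variables $D_{l,i}$ are orthogonal.

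If both arrival times are finite, the conditional variance of $D_{l,i}$ is at most $o_l$. If only one is finite, it is at most
\[
e_l=\sup_{a\in J_l}\EE\,\phi(a,S)^2\le2o_l+2\int_{J_l}\EE\,\phi(a,S)^2\ud a .
\]
By Lemma \ref{l3}, $\sum e_l\le C/\eps$. For fixed $l$, we have $e_l\to0$ as $t\to\infty$.

Let $K_l$ and $\tilde K_l$ be the numbers of arrivals in $(l,l+1]$. Condition 3 and the moment bounds show that $\EE|K_l-N|$ and $\EE|\tilde K_l-N|$ are at most $Cb$ for large $l$. Therefore
\[
\limsup_{t\to\infty}\EE\Big(\sum D_{l,i}\Big)^2\le\limsup_{t\to\infty}\sum_l\big(o_l\,\EE K_l+e_l\,\EE|K_l-\tilde K_l|\big)\le C\Big(N\Gamma+\frac b\eps\Big).
\]
The right side equals $Cb^2(\eps\Gamma+b/N)$. This is $o(b^2)$ by Lemma \ref{l3}(c).
\end{proof}

\subsection{Estimation of the limit distribution}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $x^\circ$ denote the point of $[-M,M]$ nearest to $x$. We apply Theorem \ref{t1} to the auxiliary system, with the reference rates
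\[
\lambda^\circ_n=N+b\big(x^\circ-\eps V'(x^\circ)\big),\qquad x=(n-N)/b .
\]

\emph{The constant.} Choose $0<c_0<\liminf_{|x|\to\infty}V''(x)$, and a function $V_1$ with $V_1''=\max(V'',c_0)$. Then $V'-V_1'$ is bounded. Define $\lambda'_n$ like $\lambda_n^\circ$, with $V_1$ in place of $V$. For small $\delta$,
\[
0\le\lambda'_{n+1}-\lambda'_n\le1-c_0\eps,\qquad|\lambda^\circ_n-\lambda'_n|\le C\sqrt{\eps N},
\]
and both sequences lie in $[N-2bM,N+2bM]$. Corollary \ref{c1} applies with $c_0\eps$ in place of $\eps$, with $L=1$, with bounded $\theta$, and with $R=1+O(N^{\delta-\eta/2})$. Since $(R^2-1)\log(1/\eps)\to0$, it gives
\[
\CC\le C/\eps .
\]

\emph{The error in the intensity.} For each $t$, almost surely,
\[
\frac{\tilde\alpha_t-\lambda^\circ_{\tilde n_t}}{\eps b}=\gamma_t-g(\tilde x_t^\circ)+\frac{1-\eps}{\eps}\,(\tilde x_t-\tilde x_t^\circ).
\]
The moment bounds give $\nn{\tilde x-\tilde x^\circ}2\le C_pM^{-p}$ for every $p$. This is $o(\eps)$ when $p>1/\delta$. By Lemma \ref{l5} and \eqref{ui}, $\nn{\gamma-g(\tilde x^\circ)}2\to0$. Hence
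\[
\limsup_{t\to\infty}d(t)=o(\eps^2b^2/N)=o(\eps).
\]
Let $\pi^\circ$ be the law \eqref{ES} for the rates $\lambda^\circ_n$. By \eqref{stab} and Pinsker's inequality,
\[
\lim_{N\to\infty}\limsup_{t\to\infty}\|\operatorname{Law}(\tilde n_t)-\pi^\circ\|_{TV}=0 .
\]

\emph{The two explicit laws.} For both $\pi$ and $\pi^\circ$, the ratio of the masses at $n+1$ and $n$ equals $1-(V'(x)+o(1))/b$, uniformly for bounded $x$. For a suitable fixed $x_0$, the ratio is at most $1-1/b$ when $x\ge x_0$, and at least $1+1/b$ when $x\le-x_0$. This follows from condition 2 and the definition of $\lambda^\circ$. So both rescaled laws converge weakly to $\Phi_1$.

Since $\Phi_1$ is continuous and $\nn{x-\tilde x}2\to0$, the theorem follows.
\end{proof}

The order $1/\eps$ of the constant in \eqref{stab} is optimal for the rates $\lambda^\circ_n$. Indeed, the standard system with rates $(1+1/b)\lambda_n^\circ$ has $d=O(\eps)$. The same ratio computation shows that its limit potential is $V(x)-x$.

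\subsection{Input flow of renewal type}

\begin{proof}[Proof of Theorem \ref{t3}]
Arrivals to the empty system are regeneration points. A busy period is dominated by one of a system $M|G|\infty$, and the intensity is separated from zero. So the cycle length has a finite mean and a density. By the limit theorem for regenerative processes, $x_t$ converges in law to some $x_\infty$.

\emph{Step 1: verification of condition 3.} Put $\vartheta_t=\lambda_{n_t}a_t^{(0)}$. For a bounded Lipschitz function $\chi$ put $\mathcal D\chi=\chi'+q\,(\chi(0)-\chi)$. Following $\chi(\vartheta_s)$ along the path, we get for $0\le z\le1$
\begin{equation}\label{corr}
\int_l^{l+z}\lambda_{n_s}\mathcal D\chi(\vartheta_s)\ud s=\int_l^{l+z}\big(\chi(\vartheta_{s-})-\chi(0)\big)(\mathrm dA_s-\alpha_s\ud s)+E_l(z).
\end{equation}
Here $E_l(z)$ is the increment of $\chi(\vartheta)$ minus its jumps at departures.

The number of departures in $(l,l+1]$ is $O(N)$ in every $L^p$. Each contributes at most $C\sup_{[l,l+1]}a^{(0)}$. This supremum is $O(N^{-1}\log N)$ in every $L^p$, because the input contains a Poisson flow of rate $N\inf q/c$. Thus $\|E_l(z)\|_p\le C_p\log N$. The martingale term in \eqref{corr} is $O(\sqrt N)$ in $L^p$.

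Let $\chi_1(y)$ and $\chi_2(y)$ be the conditional mean and variance of $\tau-y$ given $\tau>y$. They are bounded, and
\[
\chi_1'=q\chi_1-1,\qquad\chi_2'=q(\chi_2-\chi_1^2).
\]
So they are Lipschitz, with $\mathcal D\chi_1=q-1$ and $\mathcal D\chi_2=q(\sigma^2-\chi_1^2)$. For $\chi=\chi_1$ the left side of \eqref{corr} is $I_l(z)$. Since $\log N=o(\sqrt{\eps N})$, condition 3 holds after enlarging $c$.

If $\EE S^2=\infty$, Theorem \ref{t2} completes the proof. From now on $\mu=\EE S^2/2<\infty$.

\emph{Step 2: an exponential kernel.} Put $\hat r(a)=\mu^{-1}e^{-\eps a/\mu}$ for $a\ge0$. Then $\eps\,\EE S^2\int\hat r^2=1$. Since $F$ has mean $\mu$, we have $\eps\int e^{-\eps a/\mu}\rho(\mathrm da)\to1/2$. Hence
\[
\eps\int\EE[S\phi(a,S)]\,\hat r(a)\ud a=\frac\eps\mu\int e^{-\eps a/\mu}\rho(\mathrm da)\cdot\EE\Big[S\int_0^Se^{-\eps a/\mu}\ud a\Big]\to1 .
\]
With Lemma \ref{l3}(a) this gives
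\begin{equation}\label{kern}
\eps\int(r-\hat r)^2\le\eps\int\EE\big(\phi(a,S)-S\hat r(a)\big)^2\ud a\to0 .
\end{equation}
Both $\eps r$ and $\eps\hat r$ are probability densities. So, for every $T$,
\[
\eps\int|r-\hat r|\le2\Big(T\eps\int(r-\hat r)^2\Big)^{1/2}+2e^{-T/\mu},
\]
and the left side tends to zero.

Define
\[
\mathcal M_t=\sum_{T_i\le t}(S_i-1)+\int_0^t\chi_1(\vartheta_{s-})(\mathrm dA_s-\alpha_s\ud s),\qquad
\hat x_t=\int_0^t\hat r(t-s)\Big(\frac{\mathrm d\mathcal M_s}b+\eps g_N(x_s)\ud s\Big).
\]
By \eqref{split}, \eqref{corr} and Lemma \ref{l3}(b),
\[
Y_t+(r*\xi)_t=\sum_i\phi_0(t-T_i,S_i)+\int_0^tr(t-s)\chi_1(\vartheta_{s-})(\mathrm dA_s-\alpha_s\ud s)+O(\eps^{-1}\log N)
\]
in $L^2$. The remainder is $o(b)$. Now \eqref{xeq}, \eqref{kern}, the martingale isometry and Lemma \ref{l4} give $\nn{x-\hat x}2\to0$.

\emph{Step 3: the stationary equation.} We have
\[
\mathrm d\hat x=\frac\eps\mu\big(x-\hat x-\beta_N(x)\big)\ud t+\frac{\mathrm d\mathcal M}{\mu b},\qquad
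\mathrm d\langle\mathcal M\rangle_t=\omega_t\ud t,\quad\omega_t=\alpha_t\big(2\mu-1+\chi_1(\vartheta_{t-})^2\big).
\]
Let $f'\in C_c^\infty(\mathbb R)$. Apply It\^o's formula to $f(\hat x)$ on $[0,T]$, take expectations and divide by $\eps T/\mu$. The jumps of $\hat x$ are at most $C(1+S_i)/b$ and occur at rate $O(N)=O(\eps b^2)$. Since $\EE S^2<\infty$, the Taylor remainder contributes $o(1)$ as $N\to\infty$. Thus
\[
\limsup_{T\to\infty}\Big|\frac1T\int_0^T\EE\Big[f'(\hat x_t)\big(x_t-\hat x_t-\beta_N(x_t)\big)+\frac{\omega_t}{2\mu N}f''(\hat x_t)\Big]\ud t\Big|\to0 .
\]

Note that $2\mu\Theta=2\mu-1+\sigma^2$. For $\chi=2\mu\Theta\chi_1-\chi_2$, formula \eqref{corr} gives
\[
\int_l^{l+1}(\omega_s-2\mu\Theta\lambda_{n_s})\ud s=O(\sqrt N)\quad\text{in }L^2 .
\]
Moreover $\omega_t\le CN$, $\nn{\lambda_{n_t}-N}2=O(b)$ and $\nn{\hat x_t-\hat x_{t'}}2=O(\sqrt\eps)$. So we may freeze $f''(\hat x)$ on unit intervals and replace $\omega_t/(2\mu N)$ by $\Theta$. After that we replace $\hat x$ by $x$ and $\beta_N$ by $V'$. This yields
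\[
\EE\big[\Theta f''(x_\infty)-V'(x_\infty)f'(x_\infty)\big]\to0 .
\]
The laws of $x_\infty$ are tight by Lemma \ref{l4}. Every limit $\nu$ satisfies $\Theta\nu'+V'\nu=0$ in the sense of distributions. Hence $\nu=\Phi_\Theta$.
\end{proof}

\subsection{Limits of the results}

Theorems \ref{t2} and \ref{t3} give convergence in distribution of the number of customers. They do not give convergence of the full state in total variation. They do not cover the case $b\asymp N$. Estimate \eqref{rate} is an entropy bound, and Pinsker's inequality halves its exponent. So its gain over \cite{Zv20} lies in the constant and in the weaker assumptions on $G$, rather than in the exponent for total variation. Service intensities that depend on the other customers are not covered, because Lemma \ref{l1} uses the fact that a service time is fixed on arrival.

\begin{thebibliography}{99}

\bibitem{BBD} R.~Bauerschmidt, T.~Bodineau, B.~Dagallier. Stochastic dynamics and the Polchinski equation: an introduction. \emph{Probab. Surveys} 21 (2024).

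\bibitem{Bor} A.\,A.~Borovkov. On limit laws for service processes in multi-channel systems. \emph{Siberian Math. J.} 8 (1967).

\bibitem{Bre} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{BX} T.\,C.~Brown, A.~Xia. Stein's method and birth-death processes. \emph{Ann. Probab.} 29 (2001).

\bibitem{CFYZ} X.~Chen, W.~Feng, Y.~Yin, X.~Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. \emph{Proc. FOCS}, 2021.

\bibitem{CE} Y.~Chen, R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{Proc. FOCS}, 2022.

\bibitem{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{Gri} S.~Grishechkin. $GI/G/1$ processor sharing queue in heavy traffic. \emph{Adv. Appl. Probab.} 26 (1994).

\bibitem{Gro} H.\,C.~Gromoll. Diffusion approximation for a processor sharing queue in heavy traffic. \emph{Ann. Appl. Probab.} 14 (2004).

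\bibitem{HMS} M.~Hairer, J.\,C.~Mattingly, M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149 (2011).

\bibitem{JR} T.~Jaisson, M.~Rosenbaum. Limit theorems for nearly unstable Hawkes processes. \emph{Ann. Appl. Probab.} 25 (2015).

\bibitem{KMS} M.~Kobayashi, M.~Miyazawa, Y.~Sakuma. Heavy-traffic limit of stationary distributions of a state-dependent queue. arXiv:2604.08887.

\bibitem{Lor} G.~Lorden. On excess over the boundary. \emph{Ann. Math. Statist.} 41 (1970).

\bibitem{Sev} B.\,A.~Sevastyanov. An ergodic theorem for Markov processes and its application to telephone systems with refusals. \emph{Theory Probab. Appl.} 2 (1957).

\bibitem{Ver1} A.\,Yu.~Veretennikov. On the rate of convergence for infinite server Erlang--Sevastyanov's problem. \emph{Queueing Systems} 76 (2014); arXiv:1310.5973.

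\bibitem{Ver2} A.\,Yu.~Veretennikov. On convergence rate for Erlang--Sevastyanov type models with infinitely many servers. arXiv:1412.3849.

\bibitem{Zach} S.~Zachary. A note on insensitivity in stochastic networks. \emph{J. Appl. Probab.} 44 (2007).

\bibitem{Zv18} G.\,A.~Zverkina. About some extended Erlang--Sevast'yanov queueing system and its convergence rate. arXiv:1805.04915.

\bibitem{Zv20} G.\,A.~Zverkina. Lorden's inequality and the polynomial rate of convergence of some extended Erlang--Sevastyanov queuing system. arXiv:2010.05882.

\end{thebibliography}

\end{document}
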